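# Cryptographic hardness of prediction intervals for linear regression with controlled instances

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression with IID errors of known distribution, conditioning on invariant events gives exact prediction intervals. For log-concave error densities they can be approximated in polynomially many operations. We prove a converse for instances chosen on the basis of past residuals, assuming one-way functions secure against polynomial-size circuits. Take any centred error density that has a finite third absolute moment and is not log-concave, such as Student's t on 4 degrees of freedom. Then there are such designs on which the conditional intervals are asymptotically as good as if the parameters were known, whereas every valid predictor of polynomial complexity is, at some parameter values, wider by a power of the sample size. This happens on data generated by the model itself.

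## 1. Introduction

Suppose that $N$ labelled instances follow a linear regression model whose noise distribution is known up to scale, and we want an interval for the label of one more instance. Building on Fisher [7], McCullagh et al. [12] define the *symmetric pivotal interval predictor* (SPIP), which has the nominal coverage probability given all invariant events. They compute it by MCMC, with a guarantee only in the limit of an infinitely long run. As safe models for the noise they recommend the Laplace distribution and the t-distribution on 4 degrees of freedom (t4). For which noise distributions can intervals of this quality be found at a feasible cost?

For log-concave densities, such as Laplace, known sampling methods suffice (Proposition 1). For other densities the conditional distribution can be multimodal, but this alone proves little. Multimodality might occur only for improbable data, it might trouble only particular Markov chains, or a quite different predictor might do equally well.

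Theorem 1 rules out all three possibilities when each instance may be chosen on the basis of the earlier residuals, provided one-way functions exist. It covers *every* centred density with a finite third absolute moment that is not log-concave. For suitable designs the SPIP is asymptotically ideal, but no efficient predictor that is valid, even just unconditionally, can stay within a factor $N^c$ of its width at all parameter values. Feedback cannot be dropped from this statement (Appendix A).

The closest earlier lower bounds choose the distribution in order to make the problem hard. The data are finely periodic in [4], the prior encodes a one-way function in [8], the prior is tied to the vertices of a cube in [3], and the contamination is specially constructed in the statistical query bound of [5]. In the other direction, some non-log-concave posteriors can be sampled efficiently for random designs [13]. Here the noise distribution is given to us, does not change with $N$, and may be arbitrarily close to Gaussian.

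The main step (Section 3) shows that any departure from log-concavity can be amplified, at polynomial cost, into almost perfect hidden bits. The idea is modelled on the distillation of magic states [2] and the amplification of cat states [11] in quantum physics. Section 4 computes with these bits, using devices due to Beaver [1] and Naor [14]. Section 5 draws consequences for MCMC.

## 2. Controlled instances

The labels are generated by

$$y_i=\beta'\mathbf x_i+\sigma\xi_i,\qquad i=1,\ldots,N+1,\tag{1}$$

where $\beta,\mathbf x_i\in\mathbb R^K$, $\sigma>0$, and the $\xi_i$ are IID with a known distribution $P$. Throughout, $P$ has a density $p$, distribution function $F$, mean 0, variance 1, and a finite third absolute moment. We call $P$ *log-concave* if some version of $p$ is. We assume that $N>K+1$ and that the matrix $\mathbf X$ with rows $\mathbf x_1',\ldots,\mathbf x_N'$ has full rank. Constants in $O(\cdot)$ may depend on $P$ unless we say otherwise.

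We first recall the construction of [12] for fixed instances. Let $\mathcal K_N$ consist of the events that are determined by $\mathbf y=(y_1,\ldots,y_N)$ and are invariant under all transformations

$$y_i\mapsto a'\mathbf x_i+by_i,\qquad a\in\mathbb R^K,\ b>0.\tag{2}$$

Let $\tilde\beta$ be the least squares estimate, $\mathbf z$ the unit vector along $\mathbf y-\mathbf X\tilde\beta$, and $Q$ a matrix whose columns are an orthonormal basis of the column space of $\mathbf X$. The training noise can be written as $Q\alpha+\tau\mathbf z$ with $\tau>0$. By Lemma 3 of [12] and a linear change of variables, the conditional density of $(\alpha,\tau)$ given $\mathcal K_N$ is proportional to

$$\tau^{N-K-1}\prod_{i=1}^N p\bigl((Q\alpha+\tau\mathbf z)_i\bigr).\tag{3}$$

The SPIP at significance level $\epsilon$ outputs the interval $[L,U]$ of those $y_{N+1}$ for which the pivot

$$\frac{y_{N+1}-\tilde\beta'\mathbf x_{N+1}}{\|\mathbf y-\mathbf X\tilde\beta\|}=\frac{\xi_{N+1}-\mathbf x_{N+1}'(\mathbf X'\mathbf X)^{-1}\mathbf X'Q\alpha}{\tau}$$

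lies between its conditional $\epsilon/2$ and $1-\epsilon/2$ quantiles. The endpoints transform under (2) in the same way as $y_{N+1}$, and

$$\mathbb P(y_{N+1}<L\mid\mathcal K_N)=\mathbb P(y_{N+1}>U\mid\mathcal K_N)=\epsilon/2\quad\text{a.s.}\tag{4}$$

Remark 1 of [12] names the possibility of controlling the instances as the advantage of model (1) over the IID model, but requires (1) to hold conditionally on them. We also allow feedback. A *control rule* chooses each $\mathbf x_i$, $i\le N+1$, as a measurable function of $y_1,\ldots,y_{i-1}$, subject to two conditions:

- the entries of $\mathbf x_i$ are multiples of $2^{-N}$ of absolute value at most $2^N$;
- the chosen instances do not change when the labels are transformed by (2).

Thus the rule sees only invariant information. We define $\mathcal K_N$ and the SPIP as before, using the realized instances.

**Lemma 1.** *Under any control rule, (3) is still the conditional density and (4) still holds.*

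*Proof.* Fix one of the finitely many possible sequences of instances, and let $A$ be the set of $\mathbf y$ for which the rule produces it. Then $A$ is invariant under (2) for that fixed sequence. On $A\times\mathbb R$ the labels have the same density as in the model with those instances fixed, and the invariant subsets of $A$ are the same. Hence the conditional distributions given $\mathcal K_N$ agree on $A$. □

### Log-concave noise

The following result is essentially known; log-concavity of expressions such as (3) was observed in [15]. We use the theorem [6, 10] that a convex body in $\mathbb R^d$, given by a membership test, containing a known ball of radius $r$ and contained in a ball of radius $R$, can be sampled within $\delta$ in total variation in $\operatorname{poly}(d,R/r,1/\delta)$ operations.

**Proposition 1.** *Suppose $P$ is log-concave and $0<\delta<\min(\epsilon,1-\epsilon)$. For every training set with nonzero residuals, an interval lying between the SPIP intervals for $\epsilon+\delta$ and $\epsilon-\delta$ can be found, with probability at least $1-\delta$, using $\operatorname{poly}(N,1/\delta)$ real operations, evaluations of $\log p$, and draws from $P$.*

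*Proof.* For some $C\ge1$ we have $p\ge1/C$ on $[-1/C,1/C]$ and $p(t)\le Ce^{-|t|/C}$ for all $t$. Put $u=(\alpha,\tau)$, and let $\Psi(u)$ be $C'N^2$ minus the logarithm of (3). The function $\Psi$ is convex. For a suitable constant $C'$ it is at least $\|u\|/(2C)$ everywhere, and it is $O(N^2)$ on the ball of radius $1/(4C)$ centred at $(0,1/(2C))$. Under (3) this gives $\mathbb P(\Psi>t)\le e^{O(N^2)-t/2}$, and so $\mathbb E\Psi^2=O(N^4)$.

The convex body $\{(u,v)\in\mathbb R^{K+1}\times\mathbb R^m:\|v\|\le1-\Psi(u)/m\}$ has $R/r=O(m)$ once $m$ exceeds a constant multiple of $N^2$. Its $u$-marginal is proportional to $(1-\Psi/m)_+^m$. Since

$$0\le e^{-t}-(1-t/m)_+^m\le t^2e^{-t}/m\qquad(t\ge0),$$

this marginal is within $O(N^4/m)$ of (3) in total variation. We can therefore simulate the pivot to any inverse polynomial accuracy and take empirical quantiles. □

### Other noise distributions

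An *efficient predictor* is a family of randomized Boolean circuits of size polynomial in $N$. It reads $\mathbf x_1,\ldots,\mathbf x_{N+1}$ and polynomially many binary digits of each training label, and outputs an interval $\Gamma$, whose width we denote by $|\Gamma|$. It may depend on $P$, $\epsilon$, $\sigma$, and the control rule.

By *one-way functions* we mean functions computable in polynomial time that polynomial-size circuits can invert, at a random argument, only with negligible probability. If they exist, then by [9] there is a polynomial-time map $G:\{0,1\}^n\to\{0,1\}^{3n}$ whose value at a random argument cannot be distinguished from a random string, with non-negligible advantage, by polynomial-size circuits.

**Theorem 1.** *Suppose $P$ is not log-concave and one-way functions exist. There are a constant $c>0$, not depending on $P$, and a sequence of control rules with $N\to\infty$ that have the following properties.*

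*(a) For every $\epsilon\in(0,1)$, and uniformly in $(\beta,\sigma)$, the SPIP satisfies*

$$F\Bigl(\frac{L-\beta'\mathbf x_{N+1}}\sigma\Bigr)\to\frac\epsilon2,\qquad F\Bigl(\frac{U-\beta'\mathbf x_{N+1}}\sigma\Bigr)\to1-\frac\epsilon2$$

*in probability. In particular, $\mathbb P(U-L\le4\sigma/\sqrt\epsilon)\to1$.*

*(b) If $\sigma=1$ and $\beta$ is drawn uniformly from $[-2^N,2^N]^K$, every efficient predictor satisfies*

$$\mathbb P\bigl(y_{N+1}\in\Gamma\text{ and }|\Gamma|\le N^c\bigr)\to0.$$

Part (a) says that even the error probabilities conditional on the whole training set converge to the nominal ones. By (b), an efficient predictor with coverage probability at least $1-\epsilon$ for all $\beta$ has, for some $\beta$, width above $N^c$ with probability at least $1-\epsilon-o(1)$.

## 3. Distilling bits from the noise

In this section and the next, $P$ is not log-concave. We first work in an idealized *query game*, which Section 4 translates into a control rule.

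The game has independent *hidden variables* of two kinds, distributed as $P$ and as $\mathcal N(0,1)$. A *form* is an affine function of finitely many of them. The experimenter may query any form and is told its value plus fresh $\mathcal N(0,1)$ noise. Each query may depend on the previous answers. The *cost* of a strategy is the number of hidden variables and queries it uses.

Suppose the hidden variables are split into groups so that each query made so far involves only one group. Then the likelihood factorizes, and the groups are independent given the answers.

We call a random variable $T$ a *$(w,\lambda)$-bit* if some function $B\in\{-1,1\}$ of $T$ satisfies

$$\log\frac{\mathbb P(B=1)}{\mathbb P(B=-1)}=\lambda,\quad\mathbb E(T\mid B)=B,\quad\mathbb E(T-B)^2\le w^2,\quad BT\ge-\tfrac14.$$

For a form, this refers to its conditional distribution given the answers so far, which the experimenter knows. If $T$ is a $(w,\lambda)$-bit, then $-T$ is a $(w,-\lambda)$-bit. We put $\operatorname{sgn}0:=1$.

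**Lemma 2.** *Suppose $\mathbb E(T-\operatorname{sgn}T)^2\le u^2$, the log-odds $\lambda$ of $\operatorname{sgn}T$ satisfies $|\lambda|\le1$, and $u$ is small enough. Then an affine function of $T$ with slope $1+O(u)$ is a $((1+O(u))u,\lambda)$-bit. All constants are absolute.*

*Proof.* Let $B=\operatorname{sgn}T$ and $m_b=\mathbb E(T\mid B=b)$, so that $m_b=b+O(u)$. The affine map taking $m_b$ to $b$ for $b=\pm1$ has slope $1+O(u)$ and intercept $O(u)$. It remains to note that $\mathbb E(T-m_B)^2\le u^2$ and $BT\ge0$. □

The next lemma is the only place where the failure of log-concavity is used.

**Lemma 3.** *For every $w>0$ there is a finite list of queries after which, with positive probability, some form with bounded coefficients is a $(w,\lambda)$-bit with $|\lambda|\le1/20$.*

*Proof.* A density that is a limit of log-concave densities is log-concave. So for some $s>0$ the density $f$ of $P*\mathcal N(0,s^2)$ is not log-concave. As $f$ is positive and continuous, midpoint concavity of $\log f$ fails: $f(a+t_0)f(a-t_0)>f(a)^2$ for some $a$ and $t_0$. The function

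$$g(t):=\log f(a+t)+\log f(a-t)$$

is even, continuous, and bounded above.

The function $\mu(\kappa):=\max_t(g(t)-\kappa t^2)$ is convex on $(0,\infty)$. Choose a point $\kappa$ at which it is differentiable and which is so small that $g(t_0)-\kappa t_0^2>g(0)$. Every maximizer satisfies $t^2=-\mu'(\kappa)$, and 0 is not a maximizer. Hence there are exactly two maximizers, $\pm t_*$, with $t_*>0$.

Take a Gaussian hidden variable $h_0$ and hidden variables $h_1,\ldots,h_{2k}$ distributed as $P$, and put $T=h_0/\sqrt{2k\kappa}$. Query $(h_i-T)/s$ for $1\le i\le k$ and $(h_i+T)/s$ for $k<i\le2k$. If the answers are $z_i/s$, the conditional density of $T$ is proportional to

$$e^{-k\kappa t^2}\prod_{i\le k}f(z_i+t)\prod_{i>k}f(z_i-t).$$

When all $z_i$ equal $a$, this is the even function $\exp(k(g(t)-\kappa t^2))$. By Laplace's method, $\mathbb E(T/t_*-\operatorname{sgn}T)^2\to0$ under it as $k\to\infty$.

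Fix a large $k$. Since $f$ is bounded and continuous, this second moment and the log-odds of $\operatorname{sgn}T$ are continuous in $(z_i)$. Lemma 2 therefore gives the required form whenever $(z_i)$ is in a small neighbourhood of $(a,\ldots,a)$, which has positive probability. □

The probability in Lemma 3 can be exponentially small in $k$, so we use the lemma only with a constant $w$. Further progress comes from merging two bits into a sharper one.

**Lemma 4.** *There are absolute constants $w_0,C>0$ with the following property. Let $T_1,T_2$ be independent, $T_i$ being a $(w,\lambda_i)$-bit, where $w\le w_0$ and $|\lambda_i|\le1/10$. Let $Z$ be the answer to the query $(T_1-T_2)/\sqrt w$. Then $\mathbb P(|Z|\le1/2)\ge1/6$. Given $Z=z$ with $|z|\le1/2$, an affine function of $\bar T:=(T_1+T_2)/2$ with slope in $(0,2)$ is a $(0.9w,\lambda)$-bit, where $|\lambda-\lambda_1-\lambda_2|\le Cw$.*

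*Proof.* All constants in this proof are absolute. Put $D=(T_1-T_2)/\sqrt w$. Conditioning on $Z=z$ reweights the distribution by

$$\Lambda:=\exp(zD-D^2/2)\le e^{1/8}.$$

Let $B_1,B_2$ be the two signs, $\pi_{ib}=\mathbb P(B_i=b)$, and $v_{ib}=\operatorname{var}(T_i\mid B_i=b)$. Then $0.47\le\pi_{ib}\le0.53$ and $\sum_b\pi_{ib}v_{ib}\le w^2$.

Given $A_b:=\{B_1=B_2=b\}$, the variables $T_1,T_2$ are independent with mean $b$, so $D$ has mean 0 and variance $O(w)$. As a function of $D$, $\Lambda$ has a bounded second derivative. Hence

$$\mathbb E(\Lambda\mid A_b)=1+O(w).\tag{5}$$

Moreover,

$$\sum_b\mathbb E\bigl(\Lambda(\bar T-b)^2;A_b\bigr)\le e^{1/8}\sum_b\pi_{1b}\pi_{2b}\frac{v_{1b}+v_{2b}}4\le0.301\,w^2.\tag{6}$$

Now suppose $B_1\ne B_2$. If $|T_1-T_2|>1/4$, then $\Lambda\le e^{-1/(64w)}$ for small $w$. If $|T_1-T_2|\le1/4$, the conditions $B_iT_i\ge-1/4$ force both $T_i$ into $[-1/2,1/2]$, and this has probability at most $(4w^2)^2$. Therefore

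$$\mathbb E\bigl(\Lambda(1+\bar T^2);B_1\ne B_2\bigr)=O(w^4).\tag{7}$$

By (5) and (7),

$$\mathbb E\Lambda=\sum_b\pi_{1b}\pi_{2b}+O(w)\ge0.47-O(w).$$

The density of $Z$ at $z$ is $\mathbb E\Lambda$ times the standard Gaussian density. So $\mathbb P(|Z|\le1/2)\ge0.38\,(0.47-O(w))\ge1/6$.

Since $|\bar T-\operatorname{sgn}\bar T|\le|\bar T-b|$, (6) and (7) give

$$\mathbb E\bigl((\bar T-\operatorname{sgn}\bar T)^2\mid Z=z\bigr)\le(0.81w)^2.$$

They also show that $\operatorname{sgn}\bar T=B_1=B_2$ with conditional probability $1-O(w^2)$. By (5), the conditional log-odds of $\operatorname{sgn}\bar T$ is then $\lambda_1+\lambda_2+O(w)$. Apply Lemma 2. □

Merging adds the log-odds, which could soon make the bit almost deterministic. The experimenter prevents this by choosing signs.

**Lemma 5.** *For all small $w$ there is a strategy of expected cost $O(w^{-25})$, whose queries have coefficients $O(w^{-1/2})$, that ends with a form $T$ with coefficients $O(1)$ and a function $B\in\{-1,1\}$ of $T$ such that, given the answers,*

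$$\mathbb P(B=1)=\tfrac12+O(w),\qquad\mathbb E(T-B)^2=O(w^2).$$

Here and below, the coefficients of a form do not include its constant term.

*Proof.* Fix $w_1\le w_0$ with $10Cw_1\le1/20$. To make a bit of level 0, repeat Lemma 3 for $w_1$, with fresh hidden variables, until it succeeds. To make a bit of level $\ell+1$, make two of level $\ell$ from fresh variables. Change the sign of one, if necessary, so that $\lambda_1\lambda_2\le0$, and apply Lemma 4. If $|Z|>1/2$, discard both and try again.

Our choice of signs gives $|\lambda_1+\lambda_2|\le\max_i|\lambda_i|$. By induction, a bit of level $\ell$ is a $(0.9^\ell w_1,\lambda)$-bit with

$$|\lambda|\le\frac1{20}+Cw_1\sum_{j<\ell}0.9^j\le\frac1{10}.$$

The largest coefficient does not grow from one level to the next. By Wald's identity the expected costs satisfy $c_{\ell+1}\le6(2c_\ell+1)$. As $12<0.9^{-24}$, we obtain a $(w,\lambda)$-bit $T$ with $|\lambda|\le1/10$ at expected cost $O(w^{-24})$.

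It remains to remove the bias. Query $T$, and start again unless the answer $z$ satisfies $|z+\lambda/2|\le w$. The weight $\Lambda=\exp(zT-T^2/2)$ is a bounded Lipschitz function of $T$, so $\mathbb E(\Lambda\mid B=b)=e^{zb-1/2}+O(w)$. Hence the probability of success is at least a constant multiple of $w$. On success, the log-odds of $B$ is $\lambda+2z+O(w)=O(w)$, and $\mathbb E(T-B)^2$ has grown by at most a constant factor. □

## 4. Hiding the test label

All distances between distributions in this section are in total variation. The distance between two sequential experiments is at most the sum of the expected distances between their conditional distributions at each step. We combine this with the elementary bound

$$\operatorname{dist}\bigl(\mathcal N(\mu/\rho,1/\rho^2),\mathcal N(\mu',1)\bigr)\le|\mu-\rho\mu'|+O(|\rho-1|),\qquad\rho>0.\tag{8}$$

### Computing with hidden bits

Suppose for the moment that $u_1,u_2,\ldots\in\{0,1\}$ are hidden independent fair bits, and that we can ask for the exact value of any integer combination of them. The following lemma is an instance of Beaver's method [1].

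**Lemma 6.** *Let $\Phi$ be a circuit of AND, XOR, and NOT gates, with at most $g$ inputs, gates, and outputs in total, whose input $\iota$ consists of the first hidden bits. There are a querying procedure with polynomially bounded coefficients and a randomized algorithm $\operatorname{Sim}$, both running in time polynomial in $g$, such that, as $g\to\infty$:*

1. *$\Phi(\iota)$ can be read off the answers with probability $1-o(1)$;*
2. *the pair $(\iota,\text{answers})$ is within $o(1)$ of $(\iota,\operatorname{Sim}(\Phi(\iota)))$.*

*Proof.* For $8g$ fresh quadruples of bits, query $u+u'-2u''-u'''$. The answer is 0 with probability $1/4$, and in that case $(u,u')$ is uniform and $u''=uu'$. With probability $1-o(1)$ we obtain $g$ such triples; otherwise we stop. These answers are independent of $\iota$.

We keep each wire of $\Phi$ as a known affine function, modulo 2, of the at most $4g$ bits in $\iota$ and the triples. To *open* such a function we need the parity of a sum $\Sigma$ of these bits. We query $\Sigma+2J$, where $J$ is the integer whose binary digits are $\lceil3\log_2g\rceil$ fresh bits. Given all other bits, the answer is within $2/g^2$ of $(\Sigma\bmod2)+2J$. There will be at most $2g$ openings, so up to a distance $O(1/g)$ they reveal only the parities.

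XOR and NOT gates need no queries. At an AND gate with inputs $X,Y$, take a new triple and open $d=X\oplus u$ and $e=Y\oplus u'$. Then

$$XY=de\oplus du'\oplus eu\oplus u''$$

is a known affine function. The pair $(d,e)$ is uniform and independent of $\iota$ and of everything opened before. Finally, open the output wires.

The algorithm $\operatorname{Sim}$ generates the answers for the quadruples itself, uses uniform bits for the pairs $(d,e)$ and $\Phi(\iota)$ for the outputs, and adds a fresh $2J$ to each resulting parity. □

### From queries to instances

Consider a strategy in the query game that ends by naming a *target* form. Say that it has *size* $S$ if its cost and the absolute values of all its coefficients are at most $S$. After padding, it has a vector $h$ of $S$ hidden variables of each kind and makes $S$ queries. Constant terms are known to the experimenter, so the $j$th answer is equivalent to $Z_j=a_j'h+\eta_j$, with $\eta_j$ standard Gaussian. Write the target as $a_*'h+c_*$.

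Let $M=S^8$, let $m$ be the least power of 4 exceeding $S^{18}$, and set

$$K=S+Sm+(M+S)(m-1),\qquad N=K+M+S=O(S^{26}).$$

The first $K$ instances are the coordinate vectors. With $\mathbf y^\circ=(y_1,\ldots,y_K)$ and $\xi^\circ=(\xi_1,\ldots,\xi_K)$, each later example provides the residual

$$r_i:=y_i-\mathbf x_i'\mathbf y^\circ=\sigma(\xi_i-\mathbf x_i'\xi^\circ).$$

We use $S$ components of $\xi^\circ$ as the hidden variables distributed as $P$. Each Gaussian hidden variable is imitated by the sum of $m$ further components divided by $\sqrt m$. The remaining components form $M+S$ groups of size $m-1$, one for each of the remaining training examples.

To ask a query $a$, round its entries towards zero to multiples of $2^{-S}$, obtaining $\hat a$. Choose $\mathbf x_i$ so that $-\mathbf x_i'\xi^\circ$ is identically $\sqrt m\,\hat a'h$ plus the sum of the group belonging to example $i$. Then

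$$\frac{r_i}{\sigma\sqrt m}=\hat a'h+\eta,$$

where $\eta$ is a normalized sum of $m$ noise variables used nowhere else.

We begin with $M$ queries $a=0$, whose noise terms we call $\eta_1^\circ,\ldots,\eta_M^\circ$. Let $\hat\sigma$ be the root mean square of the corresponding $r_i/\sqrt m$, and put $\rho=\hat\sigma/\sigma$. We then run the strategy, giving it $Z_j:=r_i/(\hat\sigma\sqrt m)$, $i=K+M+j$, as answers (or 0 if $\hat\sigma=0$). The test instance is chosen so that $-\mathbf x_{N+1}'\xi^\circ$ is identically $\hat a_*'h$.

The $Z_j$ are invariant under (2), and the entries of all instances have the required form. So this is a control rule. Put

$$\theta:=\frac{\beta'\mathbf x_{N+1}-\mathbf x_{N+1}'\mathbf y^\circ}\sigma=\hat a_*'h.$$

**Lemma 7.** *The distribution of $(h,\eta^\circ,Z)$ does not depend on $(\beta,\sigma)$. It is within $O(1/S)$ of the distribution in which $(h,Z)$ comes from the query game and $\eta^\circ$ is an independent standard Gaussian vector. As $S\to\infty$, the variables $\rho-1$, $\theta-a_*'h$, and $\theta/\rho-a_*'h$ tend to 0 in probability.*

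*Proof.* The triple is a function of the noise alone. Since $P$ has a density and a finite third absolute moment, a normalized sum of $m$ noise variables is within $O(m^{-1/2})$ of $\mathcal N(0,1)$ [16]. Replacing our $M+2S$ independent sums by Gaussian variables therefore changes the joint distribution by $O(1/S)$.

After this replacement, $\rho$ is independent of $h$, $\mathbb E|\rho-1|=O(S^{-4})$, and $\mathbb E\|h\|_1\le2S$. Given $h$, $\eta^\circ$, and the earlier answers, $Z_j$ is distributed as $\mathcal N(\hat a_j'h/\rho,1/\rho^2)$. By (8), its distance from $\mathcal N(a_j'h,1)$ is at most

$$2^{-S}\|h\|_1+O\bigl(|\rho-1|(1+S\|h\|_1)\bigr).$$

The expectation of this is $O(S^{-2})$, and there are $S$ queries. The last statement follows from the same moment bounds, because $|\theta-a_*'h|\le2^{-S}\|h\|_1$ and $|\theta|\le S\|h\|_1$. □

### Proof of Theorem 1

We construct one control rule for each large $n$.

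*The circuit.* Let $\omega\in\{0,1\}^n$, and let $V$ be a string of $\lceil2\log_2n\rceil$ bits, also read as an integer. Following Naor [14], choose a matrix $H$ over the two-element field such that $HV\ne G(\omega)\oplus G(\omega')$ for all $V\ne0$ and all $\omega,\omega'$. A random matrix fails with probability at most $2n^2\,2^{2n}\,2^{-3n}<1$, so $H$ exists. Set

$$W=\Phi(\omega,V):=G(\omega)\oplus HV.$$

Then $W$ determines $V$.

On the other hand, let $(\omega,V)$ be uniform, and let $\hat V$ be computed from $W$ by circuits of polynomial size. If $G(\omega)$ were replaced by a uniform string, $W$ would be independent of $V$. The defining property of $G$ thus gives

$$\mathbb P(|\hat V-V|\le n)\le\frac{2n+1}{n^2}+o(1)\to0.\tag{9}$$

*The strategy.* Let $R\ge n^2$ be a polynomial in $n$ bounding the number of bits, the number of queries, and the coefficients in Lemma 6 for $\Phi$. Put $w=R^{-4}$.

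In the first phase, apply Lemma 5 to $R$ disjoint sets of hidden variables, obtaining pairs $(T_k,B_k)$. Put $\hat u_k=(1+T_k)/2$ and $u_k=(1+B_k)/2$. If the cost is about to exceed $R^{102}$, which has probability $o(1)$, give up and use zero forms from then on.

In the second phase, run the procedure of Lemma 6 on the bits $u_k$, the first of which constitute $(\omega,V)$. To learn $\sum_kc_ku_k$, query $n\sum_kc_k\hat u_k$, divide the answer by $n$, and round to an integer. The target is the binary expansion of $V$ with each digit $u_k$ replaced by $\hat u_k$.

For large $n$ this strategy has size $S=R^{103}$. We turn it into a control rule as above. Then $n\le N$, and $N^c\le n$ for some $c>0$ that does not depend on $P$.

Consider the strategy in the query game. Given the first-phase answers, the pairs $(T_k,B_k)$ are independent, so $(u_k)$ is within $O(Rw)$ of uniform. By (8), replacing $\hat u_k$ by $u_k$ in all second-phase queries changes the joint distribution by $O(nR^3w)=o(1)$. After this replacement all roundings are correct with probability $1-o(1)$. Lemmas 6 and 7 now give two facts about the control rule.

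- **(I)** Up to a distance $o(1)$, the following holds. The pair $(\omega,V)$ is uniform and independent of $\eta^\circ$ and the first-phase answers. The second-phase answers are $n\operatorname{Sim}(W)$ plus independent standard Gaussian noise.
- **(II)** Some function $V^*$ of the answers equals $V$ with probability $1-o(1)$, and $a_*'h+c_*-V\to0$ in probability.

The last claim holds because the error of the target is of order $n^2w$.

*Part (a).* Let

$$\hat y=\mathbf x_{N+1}'\mathbf y^\circ+\hat\sigma(V^*-c_*).$$

It transforms under (2) in the same way as $L$, so $l:=(L-\hat y)/\hat\sigma$ is $\mathcal K_N$-measurable. By (II) and Lemma 7,

$$\delta:=\frac{\beta'\mathbf x_{N+1}-\hat y}{\hat\sigma}=\frac\theta\rho+c_*-V^*\to0$$

and $\rho\to1$ in probability. As $F$ is continuous,

$$\Delta:=\sup_t|F(\rho(t-\delta))-F(t)|\to0$$

in probability, and hence in mean.

We have $(L-\beta'\mathbf x_{N+1})/\sigma=\rho(l-\delta)$, and $\xi_{N+1}$ is independent of the training set. So (4), which holds by Lemma 1, reads

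$$\mathbb E\bigl(F(\rho(l-\delta))\mid\mathcal K_N\bigr)=\epsilon/2.$$

It follows that $|F(l)-\epsilon/2|\le\mathbb E(\Delta\mid\mathcal K_N)$, and therefore

$$\mathbb E\bigl|F(\rho(l-\delta))-\epsilon/2\bigr|\le2\,\mathbb E\Delta\to0.$$

None of these distributions depends on $(\beta,\sigma)$. The endpoint $U$ is treated in the same way, and the bound on the width follows from Chebyshev's inequality for $P$.

*Part (b).* Here $\sigma=1$, so

$$y_{N+1}=\mathbf x_{N+1}'\mathbf y^\circ+\theta+\xi_{N+1}.$$

Given an efficient predictor, let $\hat V$ be the midpoint of $\Gamma$ minus $\mathbf x_{N+1}'\mathbf y^\circ$ plus $c_*$. By (II) and Lemma 7,

$$\mathbb P(y_{N+1}\in\Gamma,\ |\Gamma|\le n)\le\mathbb P(|\hat V-V|\le n-1)+o(1).\tag{10}$$

We show that $\hat V$ can in effect be computed from $W$.

Since $\beta$ is uniform on the cube, $\mathbf y^\circ=\beta+\xi^\circ$ is within $K2^{-N}$ of being uniform on the cube and independent of all the noise. The other training labels are $\mathbf x_i'\mathbf y^\circ+\sqrt m\,\eta_j^\circ$ and $\mathbf x_i'\mathbf y^\circ+\sqrt m\,\rho Z_j$. At the price of $o(1)$ in (10), we may therefore assume that this description of $\mathbf y^\circ$ and the description in (I) hold exactly.

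Let $\Omega$ consist of $\mathbf y^\circ$, $\eta^\circ$, the first-phase answers, the second-phase Gaussian noise, and the random bits of $\operatorname{Sim}$ and of the predictor. It is independent of $(\omega,V)$. It determines $\rho$, the forms $\hat u_k$, the constant $c_*$, the test instance, and all examples before the second phase.

For a fixed value of $\Omega$, build a circuit that stores these quantities to polynomially many digits and acts on $W$ as follows.

1. It runs $\operatorname{Sim}$ and the procedure of Lemma 6, obtaining the integer coefficients and answers of the second phase.
2. It finds the second-phase instances. The forms $\hat u_k$ involve disjoint variables, so each entry depends on at most one integer coefficient $c_k\in[-R,R]$ and can be read from a stored table.
3. It computes the second-phase labels, runs the predictor, and outputs $\hat V$ with error at most 1.

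Finite precision does no harm. With probability $1-o(1)$ all stored numbers are at most $2^{O(N)}$ in absolute value. If the predictor reads $d$ digits after the binary point, we compute the labels within $2^{-d-N}$. With probability $1-o(1)$ we have $\sqrt m\,\rho\ge1$, and then each second-phase label contains an independent Gaussian summand of variance at least 1. Hence all the digits read are correct with probability $1-o(1)$.

Choosing the best value of $\Omega$ gives a circuit of size polynomial in $n$ that finds $V$ within $n$ with probability at least the left-hand side of (10) minus $o(1)$. By (9), that left-hand side tends to 0. Since $N^c\le n$, this proves (b). □

## 5. Implications for MCMC

The MCMC algorithm of [12], run for polynomially many steps with polynomially many digits, is an efficient predictor, and so is any refinement of it. Under the assumptions of Theorem 1, none of them can approximate the t4 intervals for all control rules. The Laplace intervals, which behaved much like the t4 ones in the experiments of [12], fall under Proposition 1.

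The same obstacle applies to Bayesian regression with a uniform prior and a correctly specified likelihood.

**Corollary 1.** *In the setting of Theorem 1(b), let randomized circuits of polynomial size map the training set to a vector $b\in\mathbb R^K$. The expected total variation distance between the conditional distribution of $b$ and the posterior distribution of $\beta$, truncated to $3N$ digits after the binary point, tends to 1.*

*Proof.* Let $E=\{b:|b'\mathbf x_{N+1}-L|\le N^c/4\}$. Truncation changes $\beta'\mathbf x_{N+1}$ by $o(1)$, so by Theorem 1(a) the posterior probability of $E$ tends to 1 in mean.

Consider the efficient predictor that outputs the interval of width $\lfloor N^c\rfloor$ centred at $b'\mathbf x_{N+1}$. Since $y_{N+1}-L$ is bounded in probability, this interval covers $y_{N+1}$ whenever $b\in E$, apart from an event of probability $o(1)$. By Theorem 1(b), $\mathbb P(b\in E)\to0$. □

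These results are asymptotic, and our exponent $c$ is very small. The control rules are built for the purpose. They use moments of one-dimensional conditional distributions, and we have not bounded the cost of computing those. The moment condition excludes the t-distributions on at most 3 degrees of freedom. For fixed instances and t4 noise, it remains open whether the SPIP can be approximated efficiently on typical data, but Appendix A shows that the gap of Theorem 1 cannot occur there.

## A Fixed instances

Here we justify the claim in Section 1 that feedback is needed. Let the instances be fixed, let $\sigma=1$, and put $\gamma=\mathbf x_{N+1}'(\mathbf X'\mathbf X)^{-1}\mathbf x_{N+1}$. By Chebyshev's inequality, the least squares interval

$$\tilde\beta'\mathbf x_{N+1}\pm\sqrt{(1+\gamma)/\epsilon}$$

has coverage probability at least $1-\epsilon$. For noise with finite Fisher information, such as t4, the next proposition shows that its width is bounded whenever that of the SPIP is. So parts (a) and (b) of Theorem 1 cannot then hold together.

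**Proposition 2.** *Suppose $P$ has finite Fisher information $I$ for location. If some interval predictor satisfies $\mathbb P(y_{N+1}\in\Gamma,\ |\Gamma|\le D)\ge3/4$ for all $\beta$, then $\sqrt\gamma\le\frac32\sqrt I\,(D+7)$.*

*Proof.* We may assume $\gamma>0$. Since $\mathbb P(|\xi_{N+1}|>\sqrt{12})\le1/12$, the midpoint of $\Gamma$ is within $D/2+\sqrt{12}$ of $\beta'\mathbf x_{N+1}$ with probability at least $2/3$.

Compare $\beta_0=0$ with $\beta_1=(D+7)(\mathbf X'\mathbf X)^{-1}\mathbf x_{N+1}/\gamma$. As $\beta_1'\mathbf x_{N+1}=D+7$, the two corresponding events are disjoint. The two distributions of the training set are therefore at least $1/3$ apart in total variation.

On the other hand, $\int(\sqrt{p(t)}-\sqrt{p(t-d)})^2\,dt\le Id^2/4$ for all $d$, and the squared Hellinger distance is subadditive over products. So the total variation distance is at most $\frac12\sqrt I\,\|\mathbf X\beta_1\|=\frac12(D+7)\sqrt{I/\gamma}$. □
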